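# The Limits of Dimension Reduction for Gaussian Process Emulation: A Sharp Rate for Tsunami Heights over Uncertain Bathymetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the input of a simulator is a random field, a common strategy is to project the field linearly and fit a Gaussian process to the projection. We determine how accurate this strategy can be for tsunami heights. The simulator is the linear shallow water equation in a two-dimensional basin, and the bathymetry is a Matérn field of smoothness $\nu$. Suppose that two wave crests can tie for the maximum in a nondegenerate way. Then an emulator of the maximum height built from $n$ runs has root mean square error at least $c(\log n)^{-3(1+\nu)/2}$. This holds for every projection, reduced dimension, design and choice of length scales. It also holds for polynomial chaos and for flood depths, and the exponent cannot be improved. The bound follows from a general theorem on simulators whose output has a kink along a curved surface. For band-limited sources there is a remedy: a Gaussian process fitted to the gauge record, with the maximum taken afterwards, converges at an algebraic rate. For a wave with a sharp front in a channel, even the record can be emulated only at a logarithmic rate.

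## 1 Introduction

An expensive simulator can be run only a limited number of times, so uncertainty is usually propagated through an emulator fitted to those runs [19]. The task is hardest when the input is an entire field. The usual response is to keep a few linear combinations of the inputs, chosen for instance by active subspaces [7] or by gradient-based kernel dimension reduction [11].

Liu and Guillas [17] combined the latter method with Gaussian process (GP) emulation, and used it to predict tsunami heights from a random bathymetry with 3200 coefficients. They split the error into a reduction term and an emulation term, and studied the first. The two terms pull in opposite directions as the reduced dimension grows. This leaves open the question that motivates the method: does some choice of projection and emulator remove the curse of dimensionality for this problem?

Two bodies of theory bear on the question. For parametric equations with holomorphic solution maps, algebraic rates hold with infinitely many inputs [3, 6], and kernel methods for such maps are analysed in [2]. For waves, the region of holomorphy shrinks as the frequency grows [21], but this gives no lower bound on the cost of emulation. In the other direction, the worst-case error over all Lipschitz or $C^r$ maps decays only logarithmically [1, 14, 15], and Y. Liu [18] has recently found the sharp minimax exponents for Lipschitz maps. These lower bounds use specially constructed maps and say nothing about a given physical output. For explicit functions on $\mathbb R^d$, exponential lower bounds are known for shallow networks [8, 9], with a different target for each $d$.

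We answer the question for one fixed simulator, the linearized version of the model in [17]. Its maximum height $M$ is easy to reduce: $d$ Fourier coefficients determine it to within $d^{-\nu+o(1)}$. Nevertheless, under a nondegeneracy condition at a single bathymetry, the best emulator with $n$ terms has error

$$e_n(M)\ \ge\ c\,(\log n)^{-3(1+\nu)/2}.$$

For the common choice $\nu=1$, accuracy $\varepsilon$ therefore costs at least $\exp(c\,\varepsilon^{-1/3})$ runs. This remains true if the projection is chosen with full knowledge of the simulator. We show that the exponent is sharp. We also show that, for band-limited sources, polynomially many runs suffice if emulation precedes maximization.

The proof compares ranks. On suitable pairs of subspaces every emulator has low rank, while a function with a curved kink has exponentially large approximate rank. Rank arguments of this kind come from communication complexity [10], and our basic estimate is a high-dimensional relative of Hörmander's bound for oscillatory integrals [13]. The curvature is obtained from the laminate calculation of small-amplitude homogenization [23].

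Section 2 describes the inputs and the emulators. Section 3 treats oscillating functions, and Section 4 proves the general lower bound. Section 5 contains three studies of tsunami models, and Section 6 discusses their scope.

## 2 Gaussian process emulation on a random field

Let $Z$ be a centered Gaussian field on the torus $\mathbb T^D$, $D\in\{1,2\}$, with independent real Fourier coefficients. Their variances are comparable to $(1+|j|)^{-2\nu-D}$, where $\nu>0$. This is the Matérn model of [16] on an extended periodic domain. Its Cameron–Martin norm $|\cdot|_*$ is equivalent to the norm of $H^{\nu+D/2}$. We write $\|\cdot\|_2$ for the spatial $L^2$ norm and put

$$\beta=1+2\nu/D .$$

Let $S_\ell$ be the usual smooth Fourier cutoff, equal to one for $|j|\le2^\ell$ and zero for $|j|\ge2^{\ell+1}$. Put $\Delta_0=S_0$ and $\Delta_\ell=S_\ell-S_{\ell-1}$. Let $B$ be the closure of the trigonometric polynomials in the norm

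$$\|z\|_B=\sup_{\ell\ge0}\,2^{\nu\ell}(\ell+1)^{-1}\|\Delta_\ell z\|_\infty .$$

Then $B\subset C^\alpha$ for every $\alpha<\nu$. The Gaussian maximal inequality bounds $2^{\nu\ell}\|\Delta_\ell Z\|_\infty$ by $C\sqrt{\ell+1}$, with Gaussian tails. Hence $\mathrm E\|Z-S_LZ\|_B\to0$. Thus $Z$ lies in $B$, and every ball of $B$ has positive probability.

The admissible inputs form a bounded open set $K\subset B$. The input law $\mu$ is any probability on $K$ whose density with respect to the law of $Z$ lies between two positive constants. An example is the posterior given finitely many noisy soundings, restricted to $K$. Constants $c,C$ may depend on the model, but never on $n$ or on the emulator.

Let $\mathcal E_n$ be the class of functions

$$g(z)=m(z)+\sum_{i=1}^nc_i\,\kappa\big(|Az-a_i|^2\big)+\sum_{i=1}^nr_i(\ell_i(z)) \tag{1}$$

with the following ingredients.

- The reduction $A:B\to\mathbb R^d$ is any continuous linear map. The dimension $d$ and the centers $a_i$ are arbitrary.
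- The kernel is $\kappa(t)=\int_0^\infty e^{-st}\,\Pi(ds)$ for any probability $\Pi$. This includes the squared-exponential, Matérn and rational quadratic kernels. For the squared-exponential kernel the $c_i$ are unrestricted. Otherwise we require $\sum|c_i|\le e^n$.
- The mean $m$ belongs to a translation-invariant space of continuous functions of dimension at most $n$. This includes every affine function. It also includes polynomial chaos on any downward closed set of $n$ multi-indices, in any linear coordinates.
- The $\ell_i$ are linear functionals of norm at most one, and the $r_i$ are $n$-Lipschitz. This term covers projection pursuit and networks with one hidden layer.

The predictive mean in [17] belongs to $\mathcal E_n$, whatever the estimated projection, design, length scales and nugget. We study

$$e_n(f)=\inf_{g\in\mathcal E_n}\|f-g\|_{L^2(\mu)} .$$

Only one property of (1) will be used. Let $q$ be a positive semidefinite bilinear form on $B$, and let $B_0\subset B$ be a subspace of codimension at most one. A continuous $g:B\to\mathbb C$ *splits with rank $N$ along $(q,B_0)$* if the following holds. For every $z$ and all finite-dimensional subspaces $\mathcal U\subset B$ and $\mathcal V\subset B_0$ with $q(\mathcal U,\mathcal V)=0$, the functions

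$$\mathcal V\ni v\mapsto g(z+u+v),\qquad u\in\mathcal U,$$

span a space of dimension at most $N$.

**Lemma 1.** *Every $g\in\mathcal E_n$ is within $C/n$ in $L^2(\mu)$ of a function that splits with rank $Cn^4$ along $(q,B)$, where $q(u,v)=Au\cdot Av$. If $\kappa$ is squared-exponential and all $r_i=0$, then $g$ itself splits with rank $2n$.*

*Proof.* The mean has rank at most $n$, by translation invariance. If $q(\mathcal U,\mathcal V)=0$, then $t=|A(z+u+v)-a_i|^2$ is a function of $u$ plus a function of $v$. So $P(t)e^{-st}$ has rank at most $1+\deg P$ for any polynomial $P$. This proves the last assertion.

For general $\kappa$ we use exponential sums, as in [4]. Put $\epsilon=e^{-8n}$, $t=|AZ-a_i|^2$ and $\bar t=\mathrm Et$. We may assume $\bar t>0$. The Carbery–Wright inequality [5] gives $\mathrm P(t\le\epsilon\bar t)\le C\sqrt\epsilon$ for a nonnegative quadratic polynomial in Gaussian variables. Hence $\epsilon\bar t\le t\le\bar t/\epsilon$ outside an event of probability $C\sqrt\epsilon$.

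On this range, replace $e^{-st}$ by $1$ for $s<\epsilon^2/\bar t$ and by $0$ for $s>\epsilon^{-2}/\bar t$. The error is at most $\epsilon$. Cover the other values of $s$ by $O(n)$ intervals $[b,2b]$. On each of them use

$$e^{-3bt/2}\sum_{j<8n}\frac{((3b/2-s)t)^j}{j!}.$$

The $j$th term of the full series, including the prefactor, is at most $3^{-j}$ in modulus for all $t\ge0$. Integration against $\Pi$ thus gives a uniformly bounded approximation to $\kappa$, with rank $O(n^2)$ and $L^2$ error $C\epsilon^{1/4}$. Summing over $i$ gives rank $O(n^3)$ and error $Ce^{-n}$.

Finally, the $\ell_i$ are uniformly bounded on $K$. By Jackson's theorem, each $r_i$ is within $n^{-2}$ of a trigonometric polynomial with $O(n^3)$ terms on that range. Each exponential has rank one. ∎

## 3 Oscillating functions of a random field

We first show that a nearly bilinear phase has exponentially large approximate rank. No derivatives beyond the first are needed.

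**Lemma 2.** *Let $x,y$ be independent standard Gaussian vectors in $\mathbb R^k$, and let $\theta\ge10$. Let $\Phi$ be real and measurable, and suppose that $y\mapsto\Phi(x,y)-\theta\,x\cdot y$ has Lipschitz constant at most $\theta|x|/20$ for each $x$. If all the functions $g(x,\cdot)$ lie in one subspace of Gaussian $L^2$ of dimension $N\le2^k/16$, then*

$$\mathrm E\,|e^{i\Phi(x,y)}-g(x,y)|^2\ge2/3 .$$

*Proof.* Let $p_k$ be the Gaussian density, and let $\psi_x(\xi)$ be the unitary Fourier transform of $e^{i\Phi(x,\cdot)}\sqrt{p_k}$. It has norm one. Since $\int|\nabla\sqrt{p_k}|^2=k/4$, Plancherel's identity gives

$$\mathrm E\int|\xi-\theta x|^2|\psi_x(\xi)|^2d\xi\le\Big(\frac{\theta^2}{400}+\frac14\Big)k\le\frac{\theta^2k}{200}.$$

Let $\psi'_x$ be the restriction of $\psi_x$ to the ball $|\xi-\theta x|\le\theta\sqrt k/4$. Then $\mathrm E\|\psi_x-\psi_x'\|^2\le0.08$.

The unit ball has volume at most $(2\pi e/k)^{k/2}$. So a fixed $\xi$ lies in the random ball above with probability at most $(\sqrt e/4)^k\le2^{-k}$. By Cauchy–Schwarz, $\mathrm E|\langle\psi_x',b\rangle|^2\le2^{-k}$ for every unit vector $b$. Any orthogonal projection $P$ of rank $N$ therefore satisfies

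$$(\mathrm E\|P\psi_x\|^2)^{1/2}\le\sqrt{0.08}+\sqrt{N2^{-k}}<1/\sqrt3 .$$

Taking $P$ to project on the transformed subspace proves the lemma. ∎

A real functional is *regular* near a point of $B$ if it is $C^2$ there, and its first two derivatives extend to bounded forms on spatial $L^2$ that depend norm-continuously on the point.

A symmetric bilinear form $H$ is a *saddle* if, for every large $k$, there are $k$-dimensional spaces $E_+,E_-$ of smooth functions with

$$\pm H(w,w)\ge c\|w\|_2^2,\qquad |w|_*^2\le Ck^\beta\|w\|_2^2\qquad(w\in E_\pm). \tag{2}$$

The second condition allows oscillations at wavelength $k^{-1/D}$. The spaces can be taken inside any subspace of finite codimension, with constants that depend on that subspace only through its codimension. In particular, a form that agrees with a saddle on such a subspace is a saddle.

**Proposition 1.** *Let $R_1,R_2$ be regular near $z_1,z_2$. Suppose that some linear combination of $D^2R_1(z_1)$ and $D^2R_2(z_2)$ is a saddle. Let $O_l$ be the open ball of radius $\delta$ about $z_l$, where $\delta$ is sufficiently small. There is a constant $C$ with the following property. For every $N\ge2$ and every $(q,B_0)$, there is $l\in\{1,2\}$ such that*

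$$\mathrm E\big[\,|e^{i\lambda R_l(Z)}-g(Z)|^2\ \big|\ Z\in O_l\big]\ge1/4$$

*whenever $\lambda\ge C(\log N)^\beta$ and $g$ splits with rank $N$ along $(q,B_0)$.*

*Proof.* Let $k=\max\{k_0,\lceil\log_2(16N)\rceil\}$, with $k_0$ chosen below. Write the saddle as $H=b_1H_1+b_2H_2$, where $H_l=D^2R_l(z_l)$.

**Step 1.** We find directions that $q$ separates and $H$ couples. Take $E_+,E_-\subset B_0$ as in (2), of dimensions $2k$ and $6k$. Replace $E_-$ by a $2k$-dimensional subspace that is orthogonal to $E_+$ for both $H$ and $q$. Choose bases $(e_j^\pm)$ of $E_\pm$ that are orthonormal for $\pm H$ and orthogonal for $q$. Since $q\ge0$, there are $\theta_j\in[0,1]$ with

$$\theta_j\,q(e_j^+,e_j^+)=(1-\theta_j)\,q(e_j^-,e_j^-).$$

The vectors $u_j=e_j^++e_j^-$ and $v_j=\theta_je_j^+-(1-\theta_j)e_j^-$ then satisfy

$$q(u_i,v_j)=0,\qquad H(u_i,v_j)=\delta_{ij}.$$

By Weyl's inequality, one of the two matrices $(H_l(u_i,v_j))$ has $k$ singular values of size at least $1/(|b_1|+|b_2|)$. Fix this $l$, pass to the corresponding singular vectors, and rescale. By (2) we obtain linear maps $U,V:\mathbb R^k\to B_0$ with

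$$q(Ux,Vy)=0,\qquad H_l(Ux,Vy)=\varrho\,x\cdot y,\qquad\varrho=ck^{-\beta},$$

$$\|Ux\|_2,\ \|Vx\|_2\le C_0\sqrt\varrho\,|x|,\qquad|Ux|_*,\ |Vx|_*\le|x|/2 .$$

The constants do not depend on $q$, $B_0$ or $k$. We take $\delta$ so small that, for both values of $l$, the $L^2$ form norm of $D^2R_l-H_l$ is at most $1/(20C_0^2)$ on $O_l$.

**Step 2.** We localize. The map $(x,y)\mapsto Ux+Vy$ is a contraction into the Cameron–Martin space. So we may write

$$Z=Z'+Ux+Vy,$$

where $Z',x,y$ are independent and centered Gaussian, and $x,y$ are standard. For every $L$, Jensen's inequality gives

$$\mathrm E\|Ux\|_B\le C_L\,\mathrm E\|Ux\|_2+\mathrm E\|Z-S_LZ\|_B .$$

Since $\mathrm E\|Ux\|_2^2\le Ck^{1-\beta}$, the left side tends to zero as $k\to\infty$, uniformly in $(q,B_0)$. The same holds for $V$.

Put $\pi_l=\mathrm P(Z\in O_l)$, and choose $\delta'>0$ with $\mathrm P(\|Z-z_l\|_B<\delta-4\delta')\ge0.9\pi_l$. The sets

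$$X=\{x:\|Ux\|_B\le\delta'\},\qquad Y=\{y:\|Vy\|_B\le\delta'\}$$

are compact and convex, and contain $0$. Choose $k_0$ so that $\mathrm P((x,y)\notin X\times Y)\le\pi_l/10$. Then $\|Z'-z_l\|_B<\delta-2\delta'$ with probability at least $0.8\pi_l$. Fix such a value $z'$ of $Z'$. We have $z'+UX+VY\subset O_l$.

**Step 3.** On $X\times Y$ define

$$\Phi(x,y)=\lambda R_l(z'+Ux+Vy)-\lambda R_l(z'+Vy).$$

Its derivative in $y$ is $\lambda\int_0^1D^2R_l(z'+sUx+Vy)(Ux,V\cdot)\,ds$. Hence $|\nabla_y\Phi-\theta x|\le\theta|x|/20$, where $\theta=\lambda\varrho$. The hypothesis on $\lambda$ gives $\theta\ge10$.

For $x\in X$, extend $\Phi-\theta x\cdot y$ to all $y$ by McShane's formula, with the same Lipschitz bound. For $x\notin X$, set it to zero. Apply Lemma 2 to the function equal to $e^{-i\lambda R_l(z'+Vy)}g(z'+Ux+Vy)$ on $X\times Y$ and to zero elsewhere. This gives

$$\mathrm E\big[1_{X\times Y}\,|e^{i\lambda R_l}-g|^2(z'+Ux+Vy)\big]\ge\tfrac23-\tfrac1{10}>\tfrac12 .$$

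Integration over $z'$ yields at least $0.4\pi_l$, as required. ∎

## 4 Joint emulation and dimension reduction near a kink

We say that $f$ has a *kink* at $z_0\in K$, with *switching function* $Q$, if near $z_0$

$$f=P+\max(Q,0),\qquad Q(z_0)=0,\qquad DQ(z_0)\ne0,$$

where $P$ is $C^2$ and $Q$ is regular. A kink along a hyperplane is harmless, since a projection can isolate its normal. A kink along an ellipsoid might be matched by a radial kernel. The curvature condition in the next theorem excludes both.

**Theorem 1.** *Let $f\in L^2(\mu)$ have kinks at $z_1$ and $z_2$, possibly equal, with switching functions $Q_1$ and $Q_2$. If some linear combination of $D^2Q_1(z_1)$ and $D^2Q_2(z_2)$ is a saddle, then for all large $n$*

$$e_n(f)\ge c\,(\log n)^{-3\beta/2}.$$

*Proof.* Choose a trigonometric polynomial $w_0$ with $DQ_l(z_l)w_0\ne0$ for both $l$. Take $r_0>0$ small, and then take the balls $O_l$ small. For $z\in O_l$, the segment $\{z+rw_0:|r|\le r_0\}$ lies in $K$ and meets $\{Q_l=0\}$ exactly once. The crossing is at $r=R_l(z)$, with $|R_l(z)|<r_0/2$.

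Implicit differentiation shows that $R_l$ is regular, and that

$$D^2R_l(z_l)=-\frac{D^2Q_l(z_l)}{DQ_l(z_l)w_0}\qquad\text{on }\ker DQ_l(z_l).$$

So Proposition 1 applies to $R_1,R_2$.

By Lemma 1 it suffices to consider $g$ that splits with rank $N=Cn^4$ along some $(q,B)$. Fix a smooth function $\vartheta$, supported in $(-r_0,r_0)$ and equal to one on $[-r_0/2,r_0/2]$. Define

$$f_\lambda(z)=\int\vartheta(r)f(z+rw_0)e^{i\lambda r}dr,$$

and define $g_\lambda$ likewise. Adding $w_0$ to $\mathcal U$ shows that each $g_\lambda$ splits with rank $N$ along $(q,B_0)$, where $B_0=\ker q(w_0,\cdot)$. Let $l$ be the index given by Proposition 1. Write $\|\cdot\|_l$ for the $L^2$ norm conditional on $Z\in O_l$.

For $z\in O_l$, the second derivative of $r\mapsto\vartheta(r)f(z+rw_0)$ is a point mass at $R_l(z)$ plus a uniformly bounded function. The mass is $J(z)=|DQ_l(z+R_l(z)w_0)w_0|$. Hence

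$$-\lambda^2f_\lambda(z)=J(z)e^{i\lambda R_l(z)}+b_\lambda(z),\qquad\int\|b_\lambda\|_l^2\,d\lambda\le C .$$

The balls may be chosen so that $|J-J(z_l)|\le J(z_l)/4$ on $O_l$. Apply Proposition 1 to $-\lambda^2g_\lambda/J(z_l)$. For $\lambda\ge\Lambda=C(\log N)^\beta$ this gives

$$\lambda^2\|f_\lambda-g_\lambda\|_l\ge J(z_l)/4-\|b_\lambda\|_l .$$

Therefore, for large $n$,

$$\int_\Lambda^{2\Lambda}\|f_\lambda-g_\lambda\|_l^2\,d\lambda\ge(2\Lambda)^{-4}\Big(\frac{J(z_l)^2\Lambda}{32}-C\Big)\ge c\Lambda^{-3}.$$

By Plancherel's identity, the left side is at most $C\int_{-r_0}^{r_0}\|(f-g)(\cdot+rw_0)\|_l^2\,dr$. Since $w_0$ is a trigonometric polynomial, the Cameron–Martin density of $Z+rw_0$ is bounded on $K$, uniformly for $|r|\le r_0$. The last integral is thus at most $C\|f-g\|_{L^2(\mu)}^2$. ∎

The hypotheses involve only two neighborhoods. The simulator may be arbitrary elsewhere.

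## 5 Applications to tsunami modeling

### 5.1 Study 1: maximum height and flood depth in a basin

Take $D=2$, so that $\beta=1+\nu$. Let $\Omega$ be a bounded Lipschitz domain inside one period cell. The depth is

$$h_z=h_0+\chi z .$$

Here $h_0$ is smooth, and $0\le\chi\in C_c^\infty(\Omega)$ marks the uncertain region. We assume $h_z\ge h_{\min}>0$ for $z\in K$. With gravity scaled to one, the surface elevation satisfies

$$\partial_t^2\eta+\gamma\,\partial_t\eta-\nabla\cdot(h_z\nabla\eta)=\psi(t)\sigma(s),$$

with a reflecting coast. A gauge records $\eta_t(z)=\int_\Omega\rho(s)\eta(t,s)\,ds$. The source pattern $\sigma$ and the gauge weight $\rho$ are real and smooth. The outputs are the maximum height and the flood depth above a level $b_0$:

$$M(z)=\max_{0\le t\le T}\eta_t(z),\qquad I(z)=\max(M(z)-b_0,0).$$

For complex $p$, define a bilinear form on $H^1(\Omega)$ by

$$\mathfrak a(u,v)=\int_\Omega h_z\nabla u\cdot\nabla v+(p^2+\gamma p)\,uv .$$

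Let $u_p$ and $v_p$ be the corresponding weak solutions with right sides $\sigma$ and $\rho$. Put $F_p(z)=\int\rho\,u_p$. If $\psi(t)=\operatorname{Re}\int e^{pt}\varphi(dp)$, then

$$\eta_t(z)=\operatorname{Re}\int e^{pt}F_p(z)\,\varphi(dp). \tag{3}$$

We allow two kinds of source.

- *Causal:* $\psi\in C_c^\infty(0,\infty)$, $\gamma\ge0$, and the water starts at rest. Then $\varphi$ has a rapidly decreasing density on the line $\operatorname{Re}p=1$.
- *Band-limited:* $\gamma>0$, and $\varphi$ is a finite complex measure on $i[\omega_0,\omega_1]$, where $0<\omega_0<\omega_1$. Here $\eta$ is the steady response.

The form $\operatorname{Re}(\bar p\,\mathfrak a(u,\bar u))$ is coercive in the first case. In the second, $\operatorname{Re}((\epsilon_0-i)\mathfrak a(u,\bar u))$ is coercive for small $\epsilon_0>0$. All bounds below grow at most polynomially in $|p|$, so they can be integrated against $\varphi$. In particular, $\eta_t(z)$ is smooth in $(t,z)$.

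Differentiating the weak formulation gives

$$DF_p\,w=-\int\chi w\,\nabla u_p\cdot\nabla v_p,\qquad D^2F_p(w,w)=-2\int\chi w\,\nabla u'\cdot\nabla v_p, \tag{4}$$

where $\mathfrak a(u',v)=-\int\chi w\,\nabla u_p\cdot\nabla v$ for all $v$.

Fix a noninteger $\alpha\in(0,\nu)$. The interior Schauder estimates for divergence-form equations with $C^\alpha$ coefficients [12, Ch. 8] bound $u_p$ and $v_p$ in $C^{1+\alpha}$ near $\operatorname{supp}\chi$. Applied to differences, they give Lipschitz dependence on $z\in B$ in that norm. These bounds are uniform on bounded subsets of $B$ where the depth exceeds $h_{\min}/2$. By (4), $\eta_t$ is regular and its gradient is bounded in $C^\alpha$.

The pairing of this gradient with $\Delta_\ell w$ is at most $C2^{-\alpha\ell}\|\Delta_\ell w\|_\infty$. Summing over $\ell>L$ gives

$$|D\eta_t(z)(w-S_Lw)|\le C4^{-\alpha L}\|w\|_B . \tag{5}$$

Hence $|M(z)-M(S_Lz)|\le Cd^{-\alpha}$ for large $L$, where $d\asymp4^L$ is the number of coefficients kept. So the reduction step is accurate on its own.

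A *crest* is a time in $(0,T)$ at which $\partial_t\eta_t=0$ and $\partial_t^2\eta_t<0$. Under small changes of $z$ it continues to a crest $t_i(z)$, of height $M_i(z)$. Consider two conditions on a single bathymetry $z_*\in K$.

- **(M)** The maximum is attained at exactly two times, both crests, and $DM_1(z_*)\ne DM_2(z_*)$.
- **(I)** The maximum is attained at exactly one time, a crest, with $M_1(z_*)=b_0$ and $DM_1(z_*)\ne0$.

The first says that the uncertainty can change which wave is highest. The second says that it can decide whether flooding occurs.

**Theorem 2.** *For either kind of source, let $f=M$ under (M), or $f=I$ under (I). Then for all large $n$*

$$e_n(f)\ge c\,(\log n)^{-3(1+\nu)/2}.$$

No curvature is assumed here. We show that the equation supplies it.

Under (I), put $M_2\equiv b_0$. In both cases $f$ has a kink at $z_*$ with switching function $Q=M_1-M_2$. Indeed, at a crest,

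$$DM_i=D\eta_{t_i},\qquad D^2M_i(w,w)=D^2\eta_{t_i}(w,w)-\frac{(\partial_tD\eta_{t_i}w)^2}{\partial_t^2\eta_{t_i}}, \tag{6}$$

so $Q$ is regular. For $j=1,2$ define

$$\Gamma_z^j=\operatorname{Re}\int\big(e^{pt_1(z)}-e^{pt_2(z)}\big)\,\partial_ju_p\,\partial_jv_p\ \varphi(dp),$$

omitting the second exponential under (I). Then

$$DQ(z)w=\int\chi G_zw,\qquad G_z=-\Gamma_z^1-\Gamma_z^2 .$$

**Lemma 3.** *Let $\chi(s_0)>0$, $j\in\{1,2\}$ and $\epsilon>0$. For every sufficiently small square about $s_0$ and every large $k$, there is a $k$-dimensional space of smooth functions supported in the square, on which $|w|_*^2\le C'k^\beta\|w\|_2^2$ and*

$$\Big|D^2Q(z)(w,w)-\frac{2\chi^2\Gamma^j_z}{h_z}(s_0)\,\|w\|_2^2\Big|\le C\epsilon\|w\|_2^2$$

*for all $z$ near $z_*$. Here $C'$ is independent of $k$, and $C$ is independent of both $k$ and $\epsilon$.*

*Proof.* Take $j=1$. Choose $0\ne W_0\in C_c^\infty((0,1)^2)$ with $\|\partial_2W_0\|_2\le\epsilon\|\partial_1W_0\|_2$. Place $k$ disjoint translates of $W_0(N\cdot)$ in the square, where $N\asymp\sqrt k$. Let $W$ range over their span, and put $w=\partial_1W$. Since the supports are disjoint, for large $k$

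$$\|W\|_2+\|\partial_2W\|_2\le2\epsilon\|w\|_2 .$$

Likewise $\|w\|_{H^m}\le C_mN^m\|w\|_2$ for integers $m$. Interpolation gives the bound on $|w|_*$.

By Hölder continuity, $\chi$, $h_z$, $\nabla u_p$ and $\nabla v_p$ vary by $O(\epsilon)$ on a small enough square. Put $(d_1,d_2)=(\chi\nabla u_p)(s_0)$ and $\tilde u=-d_1W/h_z(s_0)$. Then, in $L^2$,

$$h_z\nabla\tilde u+\chi w\nabla u_p=d_2\,(-\partial_2W,\partial_1W)+O(\epsilon\|w\|_2).$$

The leading field is compactly supported and divergence free. Hence $|\mathfrak a(\tilde u-u',v)|\le C\epsilon\|w\|_2\|v\|_{H^1}$. By coercivity,

$$\nabla u'=-\frac{d_1}{h_z(s_0)}(w,0)+O(\epsilon\|w\|_2).$$

Inserting this in (4) and integrating in $p$ gives the stated main term. The last term of (6) is at most $C\|w\|_{L^1}^2$. This is at most $C\epsilon\|w\|_2^2$ when the square has area less than $\epsilon$. ∎

*Proof of Theorem 2.* Put $a_z=\chi^2G_z/h_z$. This function is continuous, and $a_{z_*}\not\equiv0$. The two coefficients in Lemma 3 add up to $-2a_z(s_0)$.

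We claim that there are points $z_2\in\{Q=0\}$, arbitrarily near $z_*$, for which $a_{z_2}$ is not a multiple of $a_{z_*}$. Otherwise, on that surface near $z_*$,

$$\chi G_z=c(z)\,\chi G_{z_*}\,h_z/h_{z_*},\qquad c(z)\to1\ \text{ as } z\to z_*.$$

For $w\in\ker DQ(z_*)$, take a curve $z(r)=z_*+rw+o(r)$ in the surface. Then

$$DQ(z(r))w=r\int a_{z_*}w^2+o(r).$$

So $D^2Q(z_*)(w,w)=\int a_{z_*}w^2$ on $\ker DQ(z_*)$. Each space in Lemma 3 meets this kernel nontrivially. Letting $\epsilon\to0$ and shrinking the square, we find that both coefficients equal $a_{z_*}(s_0)$. Thus $2a_{z_*}=-2a_{z_*}$ wherever $\chi>0$, a contradiction.

Take such a $z_2$, and let $z_1=z_*$. Then $f$ has kinks at both points. Since $a_{z_1}$ and $a_{z_2}$ are linearly independent, there are points $s_\pm$ and numbers $b_1,b_2$ with

$$(b_1a_{z_1}+b_2a_{z_2})(s_\pm)=\mp1 .$$

For $H=b_1D^2Q(z_1)+b_2D^2Q(z_2)$, the two coefficients add up to $\pm2$ at $s_\pm$. So one of them is at least $1$ at $s_+$, and one is at most $-1$ at $s_-$. By Lemma 3, $H$ is a saddle, and Theorem 1 applies. ∎

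The next result shows that the exponent cannot be improved.

**Proposition 2.** *In Theorem 2, let the source be band-limited and let $K$ be a sufficiently small ball about $z_*$. Then*

$$e_n(f)=(\log n)^{-3(1+\nu)/2+o(1)}.$$

*The upper bound is achieved by polynomials alone, and also by squared-exponential terms alone.*

*Proof.* By a Neumann series and the implicit function theorem, $M_1$ and $M_2$ extend to bounded holomorphic functions on a complex ball about $z_*$ in the supremum norm. Write $w=z-z_*$. Take $K$ so small that every $z_*+S_\ell w$ lies in the ball of half the radius.

Put $k=4^L$ and $\lambda=k^{1+\alpha}$. Let $L'=C_1L$, with $C_1$ a large integer, and let $P$ be the Taylor polynomial of degree $L'$ of $Q(z_*+\cdot)$. Define

$$a=P(S_Lw),\qquad b=P(S_{L'}w)-a .$$

Cauchy's estimates and (5) give

$$|a+b-Q(z)|\le C\lambda^{-2},\qquad|a|\le C,\qquad|b|\le Ck^{-\alpha}.$$

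In the same way, a polynomial of degree $L'$ in $S_{L'}w$ approximates $M_2$ to within $C\lambda^{-2}$.

Choose an even Schwartz function of integral one whose Fourier transform is supported in $[-1,1]$. Let $r_\lambda$ be the convolution of $x_+$ with this kernel at scale $1/\lambda$. Then, on the real line,

$$|r_\lambda(x)-x_+|\le\frac C{\lambda(1+\lambda|x|)},\qquad|r_\lambda^{(j)}|\le C\lambda^{j-1}\quad(j\ge1).$$

On the small ball $K$, the derivative of $Q$ along a fixed trigonometric polynomial is bounded away from zero. Conditioning on the complementary Gaussian component gives $\mu(|Q|\le\delta)\le C\delta$. Hence

$$\|r_\lambda(Q)-Q_+\|_{L^2(\mu)}\le C\lambda^{-3/2}.$$

Expand $r_\lambda(a+b)$ in powers of $b$ up to degree $C_2k$. Then expand each coefficient in powers of $a$ up to degree $C_3\lambda$. Since $\lambda|b|\le Ck$, the total error is $O(e^{-k})$ for large $C_2,C_3$.

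The result is a polynomial in the Fourier coefficients of $w$. Its degree is $O(\lambda L)$ in the $O(k)$ coefficients used by $S_L$. Its total degree in the remaining $k^{O(1)}$ coefficients is $O(kL)$. These restrictions define a downward closed set of at most $\exp(CkL^2)$ multi-indices. So $\log n\ge CkL^2$ implies $e_n(f)\le Ck^{-3(1+\alpha)/2}$. Now let $\alpha\uparrow\nu$.

For the last assertion, approximate each monomial $x^m$ by $\prod_j((e^{\delta x_j}-1)/\delta)^{m_j}$. Over a downward closed set, this uses one exponential $e^{\delta m\cdot x}$ per multi-index. Each such exponential is the uniform limit on $K$ of $e^{\delta m\cdot x-\epsilon|x|^2}$, which is a multiple of a squared-exponential term. ∎

We next check that conditions (M) and (I) do occur.

**Proposition 3.** *Let $\gamma>0$ and $z_*\in K$. Suppose that the Neumann operator $-\nabla\cdot(h_{z_*}\nabla)$ has a simple positive eigenvalue whose eigenfunction $\phi$ makes $\int\sigma\phi$, $\int\rho\phi$ and $\int\chi|\nabla\phi|^2$ all nonzero. Then, for any band and any $T>0$, some source spectrum satisfies (M) at $z_*$. For that source, (I) holds at a nearby bathymetry for a suitable $b_0$.*

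*Proof.* Let $\dot F_p$ be the derivative of $F_p$ at $z_*$ in the direction $w\equiv1$. Both functions are meromorphic in $p^2+\gamma p$. At minus the eigenvalue, $F_p$ has a simple pole and $\dot F_p$ has a double pole, by (4). So $\dot F_p/F_p$ has a pole with $\operatorname{Re}p<0$.

The records (3) are dense in $C^2[0,T]$. Indeed, $F_p$ has finitely many zeros on the band, and a compactly supported distribution whose Fourier transform vanishes on an interval is zero.

Fix $0<t_1<t_2<T$. Consider the real vector space of spectra satisfying

$$\eta_{t_1}=\eta_{t_2},\qquad\partial_t\eta_{t_1}=\partial_t\eta_{t_2}=0 .$$

By density it contains a spectrum whose record is maximal exactly at $t_1$ and $t_2$, both crests. This property persists under small perturbations within the space. If (M) failed for all these spectra, the functional $\varphi\mapsto(D\eta_{t_1}-D\eta_{t_2})1$ would be a linear combination of the three constraints. That would give

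$$\frac{\dot F_p}{F_p}=c_0+p\,\frac{c_1e^{pt_1}+c_2e^{pt_2}}{e^{pt_1}-e^{pt_2}}$$

on the band, and hence everywhere. The right side has poles only on the imaginary axis, a contradiction.

Under (M), one of the two crests has a nonzero derivative. A small change of $z$ makes it the only highest crest, and we let $b_0$ be its height. ∎

### 5.2 Study 2: emulating the gauge record first

Whole tsunami time series have been emulated in practice [20]. For band-limited sources this changes the rate. The next result is in the spirit of [2, 6]. It uses the same type of GP to which Theorem 2 applies, and holds for every $\nu>0$.

**Theorem 3.** *Let the source be band-limited. There is $a>0$ such that, for all large $n$, the following holds for a map $A$ consisting of at most $\sqrt n$ rescaled Fourier coefficients. For each $t$, let $\hat\eta_t$ be the GP predictor with zero mean, kernel $\exp(-|Az-Az'|^2)$ and unit nugget, trained on the same $n$ independent runs from $\mu$. Then*

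$$\mathrm E\int\sup_{0\le t\le T}|\hat\eta_t-\eta_t|^2\,d\mu\le Cn^{-a}.$$

*The predictions of $M$ and $I$ computed from $\hat\eta$ therefore have mean square error at most $Cn^{-a}$.*

*Proof.* We first approximate $F_p$ in the reproducing kernel Hilbert space $\mathcal H$ of the kernel, uniformly over the band. By coercivity, Richardson iteration gives $u_p=(1-\mathcal T(z))^{-1}u_0$ in $H^1(\Omega)$. Here $u_0$ does not depend on $z$, and $\sup\|\mathcal T(z)\|<1$. The operator $\mathcal T(z)$ is affine in $z$, and its linear part $\mathcal T'$ satisfies $\|\mathcal T'w\|\le C\|w\|_\infty$.

Put $n_\ell=\max(1,\ell-L)$, and for complex $\zeta$ define

$$\mathcal T_\zeta=\zeta\,\mathcal T(S_Lz)+\sum_{\ell>L}\zeta^{n_\ell}\,\mathcal T'\Delta_\ell z,\qquad q_\zeta=\sum_{\ell\ge0}\zeta^{n_\ell}4^{-\ell}\|\Delta_\ell z\|_2^2 .$$

Fix $L$ large, and then $R>1$ close to one. On $|\zeta|\le R$, uniformly over $K$, the norm of $\mathcal T_\zeta$ stays below a constant less than one, and $q_\zeta$ is bounded. For an integer $J\ge1$, the function

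$$G(\zeta)=e^{Jq_\zeta}\int\rho\,(1-\mathcal T_\zeta)^{-1}u_0$$

is thus holomorphic and bounded by $Ce^{CJ}$ there. Also $G(1)=e^{Jq_1}F_p(z)$.

Let $P$ be the sum of the Taylor coefficients of $G$ up to order $m=C_1J$. For large $C_1$ we have $|P-G(1)|\le Ce^{-J}$. Let $x$ list the orthonormal Fourier coordinates of $2^{-\ell}\Delta_\ell z$ for $\ell\le L+m$, and put $Az=\sqrt J\,x$. Then $P$ is a polynomial in $x$ of degree at most $2m$, and $|Az|^2=Jq_1+O(J4^{-m})$. Hence $g=e^{-|Az|^2}P$ satisfies

$$\sup_K|g-F_p|\le Ce^{-J}.$$

As polynomials in $x$, the level-$\ell$ terms of $\mathcal T_\zeta$ and $q_\zeta$ have coefficients whose norms add up to at most $C8^\ell|\zeta|^{n_\ell}$. So at a small fixed $\zeta_0>0$ the majorant series of $G$ is at most $Ce^J$. The coefficients of $P$ therefore have absolute sum at most $Ce^J\zeta_0^{-m}$.

The functions $(2^{|\mathbf j|}/\mathbf j!)^{1/2}y^{\mathbf j}e^{-|y|^2}$ are an orthonormal basis for the kernel $e^{-|y-y'|^2}$ [22]. Hence, for $|\mathbf j|\le2m$,

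$$\|x^{\mathbf j}e^{-|Az|^2}\|_{\mathcal H}\le\big(\mathbf j!/(2J)^{|\mathbf j|}\big)^{1/2}\le C_1^m .$$

It follows that $\|g\|_{\mathcal H}\le e^{CJ}$.

We finish with the leave-one-out argument of [24]. Fit $F_p$ on $n+1$ independent points. The Gram matrix $\mathbf K$ has unit diagonal, so the diagonal of $\mathbf K(\mathbf K+\mathbf I)^{-1}$ is at most $1/2$, by Jensen's inequality. Each leave-one-out residual is therefore at most twice the ordinary residual in modulus. The fit minimizes the residual sum of squares plus the squared $\mathcal H$-norm. Comparing it with $g$ and using exchangeability gives

$$\mathrm E\|\hat F_p-F_p\|_{L^2(\mu)}^2\le4\Big(Ce^{-2J}+\frac{e^{2CJ}}{n+1}\Big).$$

Take $J=\lfloor c\log n\rfloor$ with $c$ small. Then the right side is $O(n^{-a})$, and $A$ has at most $\sqrt n$ coordinates. The predictor is linear in the data, so (3) gives $\sup_t|\hat\eta_t-\eta_t|\le\int|\hat F_p-F_p|\,|\varphi|(dp)$. Minkowski's inequality completes the proof. ∎

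### 5.3 Study 3: a record with a sharp front

Some restriction on the source spectrum is needed for the remedy to work. Take $D=1$ and $\nu>1$. Consider an infinite frictionless channel of depth $h_z=h_0+\chi z\ge h_{\min}$. Here $h_0$ is smooth and constant on each side of $[0,1]$, and $\chi$ is smooth, nonzero and supported in $(0,1)$. A wave with time profile $\psi\in L^2(\mathbb R)$ arrives at $s=0$, and $\eta_t(z)$ is recorded at $s=1$.

Let $g_t(z)$ consist of the first two terms of (1), with the squared-exponential kernel. The map $A$, the centers and the mean space are arbitrary but do not depend on $t$. The coefficients are arbitrary square-integrable functions of $t$.

**Theorem 4.** *For all large $n$, every such emulator satisfies*

$$\int\!\!\int|\eta_t-g_t|^2\,dt\,d\mu\ \ge\ c\int_{\omega\ge C(\log n)^{1+2\nu}}|\hat\psi(\omega)|^2\,d\omega .$$

*For a half-sine pulse, the root mean square error is at least $c(\log n)^{-3(1+2\nu)/2}$.*

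*Proof.* We first derive the classical Green's law, uniformly on $K$. Let $v=\sqrt{h_z}$ be the wave speed, and use the travel-time coordinate $x=\int_0^sv^{-1}$. The gauge is at $x=\tau(z)=\int_0^1h_z^{-1/2}$.

At frequency $\omega$, let $j$ be the volume flux, and put $P_\pm=e^{\pm i\omega x}(v^{1/2}\eta\pm v^{-1/2}j)$. The shallow water equations become

$$P_\pm'=\frac{v'}{2v}\,e^{\pm2i\omega x}P_\mp,\qquad P_-(\tau)=0 .$$

Since $\nu>1$, the coefficient $v'/2v$ is uniformly bounded and Hölder continuous. So the primitives of $(v'/2v)e^{\pm2i\omega x}$ that vanish at $0$ tend uniformly to zero as $\omega\to\infty$. Gronwall's inequality and one integration by parts give $P_+(\tau)=P_+(0)(1+o(1))$. Thus, uniformly on $K$,

$$\hat\eta(\omega;z)=\hat\psi(\omega)\,e^{-i\omega\tau(z)}\Big[\big(h_0(0)/h_0(1)\big)^{1/4}+o(1)\Big].$$

The travel time is regular, with

$$D^2\tau(z)(w,w)=\tfrac34\int\chi^2h_z^{-5/2}w^2 .$$

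As $K$ is open, it contains $z_1,z_2$ for which the two weights are not proportional. Some linear combination of them takes both signs. Disjoint bumps of width $c/k$ then show that the corresponding form is a saddle.

By Lemma 1, the Fourier transform $\hat g(\omega;\cdot)$ in time splits with rank $2n$. Proposition 1, with $R_1=R_2=-\tau$, gives

$$\|\hat\eta(\omega;\cdot)-\hat g(\omega;\cdot)\|_{L^2(\mu)}\ge c\,|\hat\psi(\omega)|\qquad\text{for }\omega\ge C(\log n)^{1+2\nu}.$$

Plancherel's identity proves the first claim. For a half-sine pulse, $\int_\Lambda^\infty|\hat\psi|^2\asymp\Lambda^{-3}$. ∎

## 6 Discussion

For tsunami heights, an accurate linear reduction does not lead to an efficient emulator. The reduction error decays algebraically in the reduced dimension, but the total error decays only logarithmically in the number of runs. A better estimate of the projection cannot change this, because the lower bound already ranges over all projections. The obstacle is the curvature of the surface on which the highest crest changes or flooding begins.

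The results indicate what should be emulated. For band-limited sources, fitting the gauge record and then taking the maximum lowers the cost from $\exp(c\,\varepsilon^{-2/(3+3\nu)})$ runs to a power of $1/\varepsilon$. For sharp fronts, Theorem 4 suggests that nonlinear features such as arrival times are needed as well.

The bounds are asymptotic, and their constants depend on the probability of coming near the kink. They are consistent with the moderate accuracy obtained from about 100 runs in [17]. We have treated a continuum bathymetry and the linearized equations. Theorem 1 applies to any simulator, but we have not verified its hypotheses for nonlinear run-up. Sharpness is proved for band-limited sources near a kink, and the exponent in Theorem 3 is not optimized. Finally, the class (1) does not cover tensor-product Matérn kernels, averages over several projections, nonlinear reductions or deep GPs.
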